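# Optimal Tracking Rates for Multi-Agent Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately independent actor-critic batch learners can follow the moving target created by their own policy updates. Possnig (2023) proved that the critic's error vanishes in probability. For a policy stepsize $\alpha_t$, existing rate guarantees that allow policies to keep moving are of order $\alpha_t^{1/3}$. I improve on this order by reweighting the batch, with some weights negative. If the model has smoothness $\beta$, the error is of order $\alpha_t^{\beta/(2\beta+1)}$. If it is analytic, the error is of order $\sqrt{\alpha_t}\log(1/\alpha_t)$. Both rates are minimax optimal, including the logarithm, while deterministic nonnegative weights cannot improve on $\alpha_t^{1/3}$. Policies need not converge, and agents do not observe one another. With Gaussian exploration, an explicit algorithm attains the analytic rate for arbitrary bounded measurable payoffs.

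**Keywords.** Multi-Agent Reinforcement Learning, Batch Reinforcement Learning, Tracking, Minimax Rates.

## 1. Introduction

This paper finds the optimal rate at which a batch critic can track its target in multi-agent reinforcement learning (MARL).

An actor-critic agent repeats two steps. The critic fits a parameter $\theta_t$ to recent observations, and the actor uses the fit to move the policy by a step of size $\alpha_t$. Ideally the critic would return $\theta^*(\rho_t)$, the best parameter against the current policy profile $\rho_t$. Its data, however, come from earlier profiles, and it does not see how its opponents' policies have changed.

Possnig (2023, Theorem 1) studies critics that minimize the average loss over the last $K_t$ periods. He shows that $\theta_t-\theta^*(\rho_t)\to0$ in probability if $K_t\to\infty$ and $K_t\alpha_{t-K_t}\to0$. The theorem places no restriction on the strategic nature of the game, and it gives no rate. A short batch suffers sampling error of order $K_t^{-1/2}$, and a long one lags by $K_t\alpha_t$. Balancing the two suggests the rate $\alpha_t^{1/3}$.

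I show that much of the lag can be removed. Over one batch, the policy profile stays close to a solution of a differential equation. Agents do not know this equation, but suitable signed weights extrapolate along any smooth curve. The resulting rates are as follows.

| Model | Weights | Optimal worst-case error | For $\alpha_t\propto 1/t$ |
|---|---|---|---|
| Lipschitz or smoother | deterministic, nonnegative | $\alpha_t^{1/3}$ | $t^{-1/3}$ |
| Hölder of order $\beta\ge1$ | signed | $\alpha_t^{\beta/(2\beta+1)}$ | $t^{-\beta/(2\beta+1)}$ |
| analytic | signed | $\sqrt{\alpha_t}\log(1/\alpha_t)$ | $t^{-1/2}\log t$ |

The last two rows are optimal among all estimators. In the last entry, nonstationarity costs exactly one logarithm relative to having $t$ observations from the current profile. The rates require curvature and smoothness conditions that consistency does not. Without those conditions, I strengthen the original theorem to a finite-sample bound and, for batches longer than logarithmic, to almost sure convergence.

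The main difficulty is feedback. The policy path is not itself smooth, because it is driven by the estimation errors of all agents. These errors depend on the data in the current batch, and extrapolation could amplify them. In the analytic case the order of extrapolation must also grow with $t$, while the profile may move a nonvanishing distance within one batch. The proof shows that past errors act on the present one through the *cumulative* weights. For the weights used here, these are bounded by one at every order, so the feedback is a contraction.

The closest rate results come from two-timescale stochastic approximation (Borkar (2009), Chapter 6). For a critic with stepsize $\gamma$ and Markov noise, Chandak, Haque, and Bambos (2025) and Lamouri, Baudry, and Gast (2026) obtain mean squared errors of order $\gamma+\alpha^2/\gamma^2$. The latter paper's bound on the fast iterate needs no stability of the slow one. The best choice of $\gamma$ gives a root mean squared error of order $\alpha^{1/3}$. Faster rates are known when the slow iterate settles at a stable point or descends an objective function (Mokkadem and Pelletier (2006), Chen, Sun, and Yin (2021), Sarkar and Aggarwal (2026)). Neither can be presumed in a general game. For exogenous drift of bounded speed, Brock and Nagler (2026) obtain the cube-root rate with nonnegative weights, and Demidovich and Richtárik (2026) give matching minimax bounds.

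Higher-order weights are classical when the target is a fixed smooth function. See Gasser and Müller (1979) and Stone (1980), Sidorenko and Riedel (2018) for Legendre boundary kernels, and Ibragimov (2001) for Legendre expansions and logarithmic factors in analytic classes. Liptser and Khasminskii (2003) and Simonetto and Massioni (2023) treat online tracking of exogenous smooth targets. The kernels and the form of the rates come from that literature. The contribution here is that these rates remain attainable when the estimators themselves move the target. I know of no earlier guarantee better than $\alpha_t^{1/3}$ for independent learners whose policies may keep moving.

Section 2 states the consistency result, the rates and the lower bounds. Section 3 verifies the assumptions for learners with Gaussian exploration, and Section 4 concludes. The appendix contains the proofs.

## 2. Consistency and Rates

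There are $n$ agents and a finite state space $S$. Agent $i$ has a nondegenerate compact action interval $A^i$ and a policy $\rho^i_t:S\to A^i$. Profiles lie in the box $\Gamma=\prod_i(A^i)^S\subset\mathbb R^D$, and parameters lie in a compact set $\Theta\subset\mathbb R^m$. Write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

Let $\mathcal F_t$ be the history at the start of period $t\ge0$, including $s_t$ and $\rho_t$. During the period, agent $i$ receives an $\mathcal F_{t+1}$-measurable observation $Z^i_t$.

**Assumption 1.** *$\mathbf P(s_{t+1}=s'\mid\mathcal F_t)=P_{\rho_t}(s_t,s')$, where $P_\rho$ is Lipschitz in $\rho$ and has a single recurrent class for each $\rho\in\Gamma$.*

**Assumption 2.** *The loss $\ell^i(z,\theta)$ is bounded, and Lipschitz in $\theta$ uniformly in $z$. Moreover,*
$$\mathbb E[\ell^i(Z^i_t,\theta)\mid\mathcal F_t]=\phi^i(\rho_t,s_t,\theta)$$
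*for a bounded function $\phi^i$ that is Lipschitz in $(\rho,\theta)$.*

Let $\mu_\rho$ be the invariant distribution of $P_\rho$. The population loss is
$$L^{i*}(\theta,\rho)=\sum_{s\in S}\mu_\rho(s)\phi^i(\rho,s,\theta).$$

**Assumption 3** (Identification)**.** *For each $\rho\in\Gamma$, $L^{i*}(\cdot,\rho)$ has a unique minimizer $\theta^{i*}(\rho)$ in $\Theta$.*

These conditions are implied by Assumptions 1, 2, 4(1) and 5 of Possnig (2023). His Assumption 2 is written conditionally on the policies and states of the batch. I read it as conditioning on the whole history, which is the Markov property used in his applications. Some such reading is needed, since otherwise all observations could be copies of one random variable.

**Definition 1.** *Policies remain in $\Gamma$ and follow*
$$\rho^i_{t+1}=\rho^i_t+\alpha_t\big[F^i(\rho^i_t,\theta^i_t)+M^i_{t+1}\big].$$
*Here $\alpha_t>0$ is deterministic and nonincreasing, $F^i$ is bounded, and $M_{t+1}=(M^i_{t+1})_i$ is a uniformly bounded martingale difference sequence.*

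For a deterministic batch size $1\le K_t\le t$, define
$$b_t=t-K_t,\qquad W_t=\{b_t+1,\dots,t\},\qquad h_t=\sum_{k=b_t}^{t-1}\alpha_k .$$
Given deterministic weights $w_{t,k}$ that sum to one over $W_t$, the critic is a measurable choice of
$$\theta^i_t\in\arg\min_{\theta\in\Theta}L^i_t(\theta),\qquad L^i_t(\theta)=\sum_{k\in W_t}w_{t,k}\,\ell^i(Z^i_k,\theta).$$
The tracking errors are
$$e^i_t=|\theta^i_t-\theta^{i*}(\rho_t)|,\qquad e_t=\sum_i e^i_t.$$

The first result concerns the original estimator, which has equal weights.

**Theorem 1.** *Under Assumptions 1–3, if agent $i$ uses $w_{t,k}=1/K_t$, then for all $q\ge2$,*
$$\Big\|\sup_{\theta\in\Theta}|L^i_t(\theta)-L^{i*}(\theta,\rho_t)|\Big\|_q\le C\Big(\sqrt{q/K_t}+h_t\Big).$$
*If $K_t\to\infty$ and $h_t\to0$, then $e^i_t\to0$ in every $L^q$, $q<\infty$. If also $K_t/\log t\to\infty$, then $e^i_t\to0$ almost surely.*

Since $h_t\le K_t\alpha_{t-K_t}$, this contains Theorem 1 of Possnig (2023). It does not need aperiodicity, his minorization condition, or the Robbins–Monro conditions.

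Rates for the parameter require two further assumptions.

**Assumption 4.**

1. *For some $c_0>0$ and all $i,\theta,\rho$,*
$$L^{i*}(\theta,\rho)-L^{i*}(\theta^{i*}(\rho),\rho)\ge c_0|\theta-\theta^{i*}(\rho)|^2.$$
2. *$\alpha_0\le1/2$, $\alpha_t\to0$, and $1/\alpha_{t+1}-1/\alpha_t\le\kappa$ for some $\kappa>0$.*

Part (2) covers $\alpha_t=\alpha_0(t+1)^{-\gamma}$ for every $\gamma\in(0,1]$. The bound on $\alpha_0$ is a normalization, as $F$ and $M$ can be rescaled.

To measure smoothness, fix $d_0>0$ and consider functions on the open $d_0$-neighborhood of $\Gamma$. For $0<\beta<\infty$, put $l=\lceil\beta\rceil-1$. Let $[g]_\beta$ be the smallest common bound on the partial derivatives of $g$ of orders $0,\dots,l$ and on the $(\beta-l)$-Hölder constants of those of order $l$. Thus $\beta=1$ means bounded and Lipschitz.

The index $\beta=\omega$ denotes the analytic case. Here $[g]_\omega$ is the supremum norm of a holomorphic extension of $g$ to the $d_0$-neighborhood of $\Gamma$ in $\mathbb C^D$. By convention $\omega-1=\omega>1$.

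Finally, let
$$G(\rho)=\big(F^i(\rho^i,\theta^{i*}(\rho))\big)_{i\le n}$$
be the direction in which policies would move if all critics were exact.

**Assumption 5** (Smoothness of order $\beta\in[1,\infty)\cup\{\omega\}$)**.** *For some $B<\infty$, the following functions have extensions from $\Gamma$ with the stated bounds.*

1. *$[L^{i*}(\theta,\cdot)-L^{i*}(\theta',\cdot)]_\beta\le B|\theta-\theta'|$ for all $i,\theta,\theta'$.*
2. *If $\beta>1$, then $[G]_{\beta-1}\le B$, and each $F^i$ is $B$-Lipschitz in $\theta^i$.*

The sample loss need not be differentiable, and nothing is assumed about the long-run behavior of $\dot\rho=G(\rho)$.

We can now introduce the weights. Let $\mathcal P_j$ be the Legendre polynomial of degree $j$, with $\mathcal P_j(1)=1$.

**Definition 2.** *For an integer $p\ge1$, let*
$$\Psi_p(\xi)=\tfrac12\big[\mathcal P_p(2\xi-1)+\mathcal P_{p-1}(2\xi-1)\big],\qquad \xi_k=\frac1{h_t}\sum_{j=b_t}^{k-1}\alpha_j .$$
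*The weights of order $p$ are $w_{t,k}=\Psi_p(\xi_k)-\Psi_p(\xi_{k-1})$ for $k\in W_t$.*

These weights sum to one and depend only on $p$, $K_t$ and the stepsizes. For example, $\Psi_2'(\xi)=6\xi-2$, so at order two roughly the oldest third of the batch has negative weight.

**Lemma 1.** *Under Assumptions 1–5 there are constants $C_0$ and $\bar h\in(0,1]$, independent of $t,K_t,p$ and $q\ge2$, such that the following hold whatever critics the other agents use.*

*(i) If agent $i$ uses equal weights, then $\|e^i_t\|_q\le C_0(\sqrt{q/K_t}+h_t)$.*

*(ii) Suppose agent $i$ uses weights of order $p$, where $p=\lceil\beta\rceil$ for finite $\beta$ and $p$ is arbitrary for $\beta=\omega$. If $h_t\le\bar h$ and $\alpha_{b_t}\le2\alpha_t$, then*
$$\|e^i_t\|_q\le C_0\Big(p\sqrt{\frac q{K_t}}+\frac{p^4}{K_t}+\eta_t+\sum_{k=b_t}^{t-1}\alpha_k\|e_k\|_q\Big),\tag{1}$$
*where $\eta_t=h_t^\beta$ for finite $\beta$ and $\eta_t=\exp(-p)$ for $\beta=\omega$.*

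Part (i) gives the rate $\alpha_t^{1/3}$ at $K_t=\lceil\alpha_t^{-2/3}\rceil$. In part (ii), the lag $h_t$ is replaced by the smaller term $\eta_t$ and by feedback from all agents' past errors. It is essential that the coefficient on this feedback does not grow with $p$.

For finite $\beta$, set
$$p_t=\lceil\beta\rceil,\qquad K_t=\big\lceil\alpha_t^{-2\beta/(2\beta+1)}\big\rceil,\qquad r_t=\alpha_t^{\beta/(2\beta+1)}.\tag{2}$$
For $\beta=\omega$ and a constant $\varepsilon>0$, set
$$p_t=\lceil\log(1/\alpha_t)\rceil,\qquad K_t=\lceil\varepsilon/\alpha_t\rceil,\qquad r_t=\sqrt{\alpha_t}\log(1/\alpha_t).\tag{3}$$
In initial periods with $K_t>t$, the critics may take any values in $\Theta$. The following is the main result.

**Theorem 2.** *Impose Assumptions 1–5. Let all agents use weights of order $p_t$ and batch size $K_t$ as in (2) or (3), where in (3) $\varepsilon$ is at most a constant $\varepsilon_0>0$ determined by the constants of the model. Then there is $C<\infty$ such that, for all initial conditions,*
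$$\|\theta^i_t-\theta^{i*}(\rho_t)\|_q\le C\sqrt q\;r_t\qquad\text{for all } i,\ t\ge0,\ q\ge2 .$$
*Moreover, $e_t=O(r_t\sqrt{\log t})$ almost surely.*

In (3) we have $K_t\alpha_t\to\varepsilon>0$, so the batch is longer than the condition $K_t\alpha_{t-K_t}\to0$ permits. If $\varepsilon_0$ is unknown, $\varepsilon$ can be replaced by any sequence $\varepsilon_t\downarrow0$ with $\varepsilon_t\ge1/\log(1/\alpha_t)$. The rate is then $r_t/\sqrt{\varepsilon_t}$.

The next theorem shows that the rates cannot be improved, and that the negative weights are needed. A model here includes its initial profile. As usual for minimax bounds, the least favorable model may depend on $t$.

**Theorem 3.** *Fix $\beta$ and stepsizes satisfying Assumption 4(2). There are $c>0$ and a family $\mathcal M_\beta$ of two-agent, two-state models, satisfying Assumptions 1–5 with common constants, such that the following hold for all large $t$.*

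*(i) Every estimator $\hat\theta_t$, even one that observes all policies, actions and transitions through period $t$, satisfies*
$$\sup_{\mathcal M_\beta}\mathbf P\big(|\hat\theta_t-\theta^{1*}(\rho_t)|\ge c\,r_t\big)\ge\tfrac14 .$$

*(ii) In some member of $\mathcal M_\beta$, every batch size and every choice of deterministic nonnegative weights gives $\|e^1_t\|_2\ge c\,\alpha_t^{1/3}$. In the same model, equal weights give*
$$\|e^1_t\|_2\ge c\big(K_t^{-1/2}+\min\{1,K_t\alpha_t\}\big).$$

An agent can also benefit from the new weights when nobody else adopts them.

**Corollary 1.** *Impose Assumptions 1–5 with finite $\beta$. Suppose that, for some $\gamma\ge0$, the critics of all $j\ne i$ satisfy $\|e^j_t\|_q\le C\sqrt q\,\alpha_t^\gamma$. Put*
$$\zeta=\min\Big\{\frac\beta{2\beta+1},\frac{1+\gamma}3\Big\}.$$
*If agent $i$ uses order $\lceil\beta\rceil$ and $K_t=\lceil\alpha_t^{-2\zeta}\rceil$, then $\|e^i_t\|_q\le C'\sqrt q\,\alpha_t^\zeta$.*

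Against opponents who use equal weights with batch size $\lceil\alpha_t^{-2/3}\rceil$, a single agent therefore attains $\alpha_t^{4/9}$ once $\beta\ge4$.

## 3. Applications

Exploration can supply the smoothness in Assumption 5(1) even when the game has none. Consider a game with bounded measurable payoffs $u^i(a,s)$ and measurable transition probabilities $P_{ss'}[a]$.

Say that agents use *Gaussian exploration* if $a^i_t$ is the projection onto $A^i$ of an independent $N(\rho^i_t(s_t),\varsigma^2)$ draw, for a fixed $\varsigma>0$. Let
$$Z^i_t=\langle s_t,a^i_t,u^i_t,s_{t+1},\tilde a^i_t\rangle,$$
where $\tilde a^i_t$ is a fresh draw from the same rule at state $s_{t+1}$. This last action is not played, and the loss may ignore it.

**Lemma 2.** *Suppose agents use Gaussian exploration, each induced chain $P_\rho$ has a single recurrent class, and the losses are bounded and uniformly Lipschitz in $\theta$.*

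*(i) Assumptions 1, 2 and 5(1) hold with $\beta=\omega$.*

*(ii) Assumptions 4(1) and 5(2) also hold with $\beta=\omega$ if, for every $i$:*

- *$\ell^i(z,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\theta^{i*}(\Gamma)$, with a bound uniform in $z$;*
- *each minimizer $\theta^{i*}(\rho)$ is unique and interior, and $\nabla^2_\theta L^{i*}$ is positive definite there;*
- *$F^i$ is uniformly Lipschitz in $\theta^i$ and real analytic near each $(\rho^i,\theta^{i*}(\rho))$.*

Part (i) applies to the squared Bellman loss
$$\big[u_t+\delta\max_{a'}Q(s_{t+1},a',\theta)-Q(s_t,a_t,\theta)\big]^2$$
considered by Possnig (2023), for any bounded $Q$ that is uniformly Lipschitz in $\theta$. The first condition in (ii) holds, for example, if $Q$ is quadratic in $a$ with coefficients $\theta$, and is strictly concave with an interior maximizer at every $\theta^*(\rho)$.

For the following learner, the conditions in (ii) hold automatically. Let $Q^i(s,a,\theta)=\theta\cdot\varphi^i(s,a)$ with bounded measurable features. Fix $\lambda,\vartheta>0$, and let $\Theta$ be a closed ball about zero of radius greater than $\max_i\sup|u^i|/\sqrt\lambda$. The critic uses the regularized Bellman residual
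$$\ell^i(Z^i_t,\theta)=\big[u^i_t+\delta Q^i(s_{t+1},\tilde a^i_t,\theta)-Q^i(s_t,a^i_t,\theta)\big]^2+\lambda|\theta|^2.\tag{4}$$
The actor has $M^i=0$ and moves toward a smoothed best response:
$$F^i(\rho^i,\theta)(s)=\frac{\int_{A^i}a\exp(Q^i(s,a,\theta)/\vartheta)\,da}{\int_{A^i}\exp(Q^i(s,a,\theta)/\vartheta)\,da}-\rho^i(s).\tag{5}$$

**Corollary 2.** *Take any game with bounded measurable payoffs whose chains under Gaussian exploration have a single recurrent class. Let all agents use (4) and (5), with stepsizes satisfying Assumption 4(2) and the weights specified by (3) for small enough $\varepsilon$. Then*
$$\|\theta^i_t-\theta^{i*}(\rho_t)\|_q\le C\sqrt{q\,\alpha_t}\,\log(1/\alpha_t).$$

The rates also matter for the long-run analysis of policies. For $\beta>1$, Definition 1 can be written as
$$\rho_{t+1}=\rho_t+\alpha_t[G(\rho_t)+M_{t+1}+\chi_t],\qquad|\chi_t|\le Be_t .$$
Stochastic approximation arguments often ask for $\sum_t\alpha_t\mathbb E|\chi_t|<\infty$. With $\alpha_t\propto(t+1)^{-\gamma}$, the cube-root rate guarantees this for $\gamma>3/4$. Theorem 2 extends the range to $\gamma>(2\beta+1)/(3\beta+1)$, and to $\gamma>2/3$ in the analytic case. No rate for the empirical score has to be assumed, in contrast to condition (iv) of Lemma 2 in Possnig (2023).

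## 4. Conclusion

The cube-root tracking rate is optimal for Lipschitz models, and for deterministic nonnegative weights at any level of smoothness. In smoother models, reweighting the batch gives independent learners the minimax rate, although their errors feed back into the policies that generate their data.

The target throughout is the minimizer of the population loss, so approximation error in the critic is a separate matter. The batch loss is assumed to be minimized globally, and signed weights need not preserve its convexity. The tuning also uses the smoothness index. Choosing it from data, and treating actors that are projected at the boundary of $\Gamma$, are left open.

## References

Benveniste, Albert, Michel Métivier, and Pierre Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, Vivek S. (2009). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer.

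Brock, Tobias and Thomas Nagler (2026). "Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization". arXiv:2610.13598.

Chandak, Siddharth, Shaan Ul Haque, and Nicholas Bambos (2025). "Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise". Preprint.

Chen, Tianyi, Yuejiao Sun, and Wotao Yin (2021). "Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems". In: *Advances in Neural Information Processing Systems* 34.

Demidovich, Yury and Peter Richtárik (2026). "Drift, computation, and prediction: Toward an optimization foundation for continual learning". arXiv:2612.43520.

Gasser, Theo and Hans-Georg Müller (1979). "Kernel estimation of regression functions". In: *Smoothing Techniques for Curve Estimation*. Springer.

Ibragimov, Ildar (2001). "Estimation of analytic functions". In: *State of the Art in Probability and Statistics*. IMS Lecture Notes 36.

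Lamouri, Djamel Rassem, Dorian Baudry, and Nicolas Gast (2026). "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes". arXiv:2609.20409.

Liang, Tengyuan, Alexander Rakhlin, and Karthik Sridharan (2015). "Learning with square loss: Localization through offset Rademacher complexity". In: *Conference on Learning Theory*.

Liptser, R. Sh. and R. Z. Khasminskii (2003). "Online estimation of a smooth regression function". In: *Theory of Probability and Its Applications* 47.3, pp. 541–550.

Mokkadem, Abdelkader and Mariane Pelletier (2006). "Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms". In: *Annals of Applied Probability* 16.3.

Possnig, Clemens (2023). "Consistency of multi-agent batch reinforcement learning". Working paper, April 29.

Sarkar, Dhruv and Vaneet Aggarwal (2026). "Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it". arXiv:2606.14488.

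Sidorenko, Alexander and Kurt S. Riedel (2018). "Optimal boundary kernels and weightings for local polynomial regression". arXiv:1803.06044.

Simonetto, Andrea and Paolo Massioni (2023). "Nonlinear optimization filters for stochastic time-varying convex optimization". arXiv:2301.13646.

Stone, Charles J. (1980). "Optimal rates of convergence for nonparametric estimators". In: *Annals of Statistics* 8.6.

Szegő, Gábor (1975). *Orthogonal Polynomials*. 4th ed. American Mathematical Society.

Tsybakov, Alexandre B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, Aad W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, Roman (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs

When the agent and the period are fixed, we omit $i$ and write $b,K,h,\eta,w_k$ for $b_t,K_t,h_t,\eta_t,w_{t,k}$.

The constants $c,C$ may change between lines. They depend only on the constants of the model: the dimensions, the diameter of $\Theta$, the constants in Definition 1 and in the assumptions in force, the stepsize sequence, and a bound on the matrix $H_\rho$ defined next. In the proof of Theorem 2 they may also depend on $\varepsilon$. They never depend on $t,K,p,q$ or the initial condition.

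### A.1. Proof of Theorem 1

Let $\nu$ be the uniform probability row vector on $S$. Suppose $(I-P_\rho+\mathbf 1\nu)x=0$. Multiplying by $\mu_\rho$ gives $\nu x=0$, so $x=P_\rho x$. With a single recurrent class, $x$ is constant, and hence zero. Therefore
$$H_\rho=(I-P_\rho+\mathbf 1\nu)^{-1}$$
exists. It is bounded by compactness, and Lipschitz because $H_\rho-H_{\rho'}=H_\rho(P_\rho-P_{\rho'})H_{\rho'}$. Since $\mu_\rho=\nu H_\rho$, the function $L^*$ is Lipschitz.

The function $V(\rho,\cdot,\theta)=H_\rho\phi(\rho,\cdot,\theta)$ is bounded and Lipschitz in $(\rho,\theta)$, and solves the Poisson equation
$$V-P_\rho V=\phi-L^*\mathbf 1.\tag{6}$$

The next lemma controls sampling error for arbitrary weights. It combines the Poisson equation method (Benveniste, Métivier, and Priouret (1990)) with peeling (van der Vaart (1998), Theorem 5.52), stated in an offset form as in Liang, Rakhlin, and Sridharan (2015). Put
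$$\sigma^2=\sum_{k\in W_t}w_k^2,\qquad v=|w_{b+1}|+|w_t|+\sum_{k=b+2}^t|w_k-w_{k-1}|,\qquad\bar\alpha=\sum_{k\in W_t}|w_k|\alpha_k .$$

**Lemma 3.** *Under Assumptions 1 and 2,*
$$L_t(\theta)=\sum_{k\in W_t}w_kL^*(\theta,\rho_k)+X(\theta)+R(\theta)+R'(\theta),$$
*where, for all $q\ge2$:*

*(a) $|R|\le Cv$, $R$ is $Cv$-Lipschitz, and $|R'|\le C\bar\alpha$.*

*(b) $\|\sup_\theta|X(\theta)|\|_q\le C\sigma\sqrt q$.*

*(c) For $\epsilon>0$ and any $\mathcal F_b$-measurable $\bar\theta\in\Theta$, the nonnegative variable*
$$T=\sup_{\theta\in\Theta}\big\{|X(\theta)-X(\bar\theta)|-\epsilon|\theta-\bar\theta|^2\big\}$$
*satisfies $\|\sqrt T\|_q\le C_\epsilon\sigma\sqrt q$.*

*Proof.* Suppress $\theta$ and define
$$Y_k=\ell(Z_k)-\phi(\rho_k,s_k)+V(\rho_k,s_{k+1})-\sum_{s'}P_{\rho_k}(s_k,s')V(\rho_k,s').$$
By (6), the decomposition holds with $X=\sum_kw_kY_k$ and
$$R=\sum_kw_k\big[V(\rho_k,s_k)-V(\rho_{k+1},s_{k+1})\big],$$
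$$R'=\sum_kw_k\big[V(\rho_{k+1},s_{k+1})-V(\rho_k,s_{k+1})\big].$$
Summation by parts gives the claims on $R$. The claim on $R'$ follows from $|\rho_{k+1}-\rho_k|\le C\alpha_k$.

The $Y_k$ are bounded martingale differences and are uniformly Lipschitz in $\theta$. Condition on $\mathcal F_b$, which fixes $\bar\theta$. By the Azuma–Hoeffding inequality, $X(\theta)$ is sub-Gaussian with scale $C\sigma$, and $X(\theta)-X(\theta')$ is sub-Gaussian with scale $C\sigma|\theta-\theta'|$.

For such a process, Dudley's inequality (Vershynin (2018), Theorem 8.1.6) bounds the oscillation on a set by $C\sigma$ times the sum of its entropy integral and $y$ times its diameter, with probability at least $1-2\exp(-y^2)$. A subset of a ball of radius $d$ in $\mathbb R^m$ has entropy integral at most $Cd$. Hence
$$\mathbf P\Big(\sup_{|\theta-\bar\theta|\le d}|X(\theta)-X(\bar\theta)|>C\sigma d(1+y)\Big)\le2\exp(-y^2).\tag{7}$$
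Taking $d=\operatorname{diam}\Theta$ gives (b).

For (c), take $z>0$ and radii $d(j)=2^jz\sigma$ for $j\ge0$. Suppose that for every $j$ the supremum in (7) at radius $d(j)$ is at most $\epsilon d(j)^2/4$. Then the expression defining $T$ is nonpositive on each shell $d(j-1)<|\theta-\bar\theta|\le d(j)$ with $j\ge1$, so $T\le\epsilon z^2\sigma^2/4$.

For $z$ above a constant depending on $\epsilon$, (7) shows that this supposition fails with probability at most
$$\sum_{j\ge0}2\exp(-c_\epsilon4^jz^2)\le C_\epsilon\exp(-c_\epsilon z^2).$$
Integrating the tail proves (c). $\square$

For equal weights, $\sigma=K^{-1/2}$, $v=2/K$ and $\bar\alpha\le h/K$. Also $|\rho_k-\rho_t|\le Ch$ throughout the batch. Lemma 3 and the Lipschitz property of $L^*$ now give the moment bound of Theorem 1 for
$$U_t=\sup_\theta|L_t(\theta)-L^*(\theta,\rho_t)|.$$

By Assumption 3 and the maximum theorem, $\theta^*$ is continuous. For $\epsilon>0$, the excess loss $L^*(\theta,\rho)-L^*(\theta^*(\rho),\rho)$ is therefore bounded away from zero on the compact set $\{(\theta,\rho):|\theta-\theta^*(\rho)|\ge\epsilon\}$. At $(\theta_t,\rho_t)$ it is at most $2U_t$. Thus $e^i_t\to0$ in probability, or almost surely, whenever $U_t$ does. Boundedness gives convergence in $L^q$.

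Finally, Markov's inequality with $q=2\log t$ gives, for $t\ge3$,
$$\mathbf P\Big(U_t>3C\big(\sqrt{2\log t/K_t}+h_t\big)\Big)\le t^{-2}.$$
The Borel–Cantelli lemma gives the almost sure statement. ■

### A.2. Proof of Lemma 1

We first reduce the problem to a bound on the drift.

**Lemma 4.** *Impose Assumptions 1–5. Suppose a random variable $\Delta$ and an $\mathcal F_b$-measurable $\bar\rho\in\Gamma$ satisfy, on almost every path,*
$$|\rho_t-\bar\rho|\le\Delta,\qquad\sup_{[g]_\beta\le1}\Big|\sum_{k\in W_t}w_kg(\rho_k)-g(\rho_t)\Big|\le\Delta.\tag{8}$$
*Then $\|e^i_t\|_q\le C(\|\Delta\|_q+\sigma\sqrt q+v+\sqrt{\bar\alpha})$.*

*Proof.* Adding the inequalities of Assumption 4(1) at $\rho$ and $\rho'$, and using Assumption 5(1), gives
$$2c_0|\theta^*(\rho)-\theta^*(\rho')|^2\le C|\theta^*(\rho)-\theta^*(\rho')|\,|\rho-\rho'|.$$
So $\theta^*$ is Lipschitz. Put $\theta^\circ=\theta^*(\rho_t)$, $\bar\theta=\theta^*(\bar\rho)$ and $e=|\theta_t-\theta^\circ|$. Then $|\theta^\circ-\bar\theta|\le C\Delta$.

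The target $\theta^\circ$ depends on the batch, but $\bar\theta$ is $\mathcal F_b$-measurable. With $T$ as in Lemma 3(c) and $\epsilon=c_0/4$,
$$|X(\theta_t)-X(\theta^\circ)|\le2T+\frac{c_0}4\big(|\theta_t-\bar\theta|^2+|\theta^\circ-\bar\theta|^2\big)\le2T+\frac{c_0}2e^2+C\Delta^2 .$$

Since (8) holds for all $g$ simultaneously, it applies to the random function $g=L^*(\theta_t,\cdot)-L^*(\theta^\circ,\cdot)$. This function satisfies $[g]_\beta\le Be$ and $g(\rho_t)\ge c_0e^2$. Using $L_t(\theta_t)\le L_t(\theta^\circ)$ and Lemma 3(a),
$$c_0e^2\le Be\Delta+2T+\frac{c_0}2e^2+C\Delta^2+Cve+C\bar\alpha .$$
Hence $e\le C(\Delta+\sqrt T+v+\sqrt{\bar\alpha})$. Taking norms finishes the proof. $\square$

For equal weights, (8) holds with $\bar\rho=\rho_b$ and $\Delta=Ch$, and $\sqrt{\bar\alpha}\le h+1/K$. This proves part (i) of Lemma 1.

For part (ii), let $\psi_p=\Psi_p'$. The identity $(2j+1)\mathcal P_j=\mathcal P_{j+1}'-\mathcal P_{j-1}'$, with $\mathcal P_{-1}=0$, gives
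$$\psi_p(\xi)=\sum_{j=0}^{p-1}(2j+1)\mathcal P_j(2\xi-1).$$
The functions $\sqrt{2j+1}\,\mathcal P_j(2\xi-1)$ are orthonormal on $[0,1]$. Also $|\mathcal P_j|\le1$ on $[-1,1]$, and $\mathcal P_j(-1)=(-1)^j$ (Szegő (1975)). It follows that, on $[0,1]$,
$$\Psi_p(0)=0,\quad\Psi_p(1)=1,\quad|\Psi_p|\le1,\quad\int_0^1\psi_p^2=p^2,\quad|\psi_p|\le p^2,\quad|\psi_p'|\le2p^4.\tag{9}$$
The last bound is Markov's polynomial inequality, $\max|f'|\le2(\deg f)^2\max|f|$ on $[0,1]$.

For Lipschitz $f:[0,h]\to\mathbb R$, define the extrapolation error
$$\mathcal E f=\int_0^1\psi_p(\xi)f(h\xi)\,d\xi-f(h)=-\int_0^h\Psi_p(\tau/h)f'(\tau)\,d\tau .$$
By orthonormality, $\mathcal E$ vanishes on polynomials of degree less than $p$. Since $\int|\psi_p|\le p$, the two expressions for $\mathcal E$ give
$$|\mathcal Ef|\le(p+1)\inf_{\deg\pi<p}\ \sup_{[0,h]}|f-\pi|,\tag{10}$$
$$|\mathcal Ef|\le\int_0^h|f'|.\tag{11}$$
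We apply (10) to the smooth part of the policy path. We apply (11), which has no factor $p$, to the part caused by the critics' errors.

Define
$$N_k=\sum_{j=b}^{k-1}\alpha_jM_{j+1},\qquad N=\max_{b\le k\le t}|N_k|,\qquad\Phi=\sum_{k=b}^{t-1}\alpha_ke_k .$$

**Lemma 5.** *There is $\bar h\in(0,1]$, independent of $p$, such that under the conditions of Lemma 1(ii), condition (8) holds with*
$$\Delta=C\big(\eta+p(N+\alpha_b)+\Phi\big).$$

*Proof.* Let $y:[0,h]\to\mathbb R^D$ be the piecewise linear path with $y(h\xi_k)=\rho_k-N_k$. On $(h\xi_k,h\xi_{k+1})$, its derivative is the stacked vector $F(\rho_k,\theta_k)$, and $y$ is within $N+C\alpha_b$ of both $\rho_k$ and $\rho_{k+1}$.

Choose $\bar h$ so small that $y$, the $\rho_k$, and every path from $\rho_b$ of speed at most $\sup|G|$ stay within $d_0/2$ of $\rho_b$ up to time $h$. In the analytic case, Cauchy's estimates bound the first two derivatives on this ball in terms of $[\cdot]_\omega$.

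Fix $g$ with $[g]_\beta\le1$. Since $w_k=\int_{\xi_{k-1}}^{\xi_k}\psi_p$,
$$\Big|\sum_kw_kg(\rho_k)-g(\rho_t)-\mathcal E(g\circ y)\Big|\le Cp(N+\alpha_b).\tag{12}$$
We will construct a path $x$, determined by $\rho_b$ alone, such that
$$|y(h)-x(h)|+|\mathcal E(g\circ y)|\le C(\eta+N+\alpha_b+\Phi).\tag{13}$$
This suffices. Indeed, let $\bar\rho$ be the projection of $x(h)$ onto the convex set $\Gamma$. Then $|\rho_t-\bar\rho|\le N+|y(h)-x(h)|$, and (8) follows from (12) and (13).

*Case $\beta=1$.* Take $x\equiv\rho_b$. Since $|y'|\le C$, (11) gives (13).

*Case $1<\beta<2$.* Here $p=2$. Take $x(\tau)=\rho_b+\tau G(\rho_b)$. On the $k$th interval, Assumption 5(2) gives
$$|y'-x'|\le Ce_k+C|\rho_k-\rho_b|^{\beta-1}\le C(e_k+h^{\beta-1}).$$
Thus $\sup|y-x|\le C(\Phi+h^\beta)$. The function $g\circ x$ is within $Ch^\beta$ of its tangent at zero, so $g\circ y$ is within $C(\Phi+h^\beta)$ of an affine function. Now (10) gives (13).

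*Case $\beta\ge2$ or $\beta=\omega$.* Both $G$ and $\nabla g$ are Lipschitz on the ball. Let $x$ solve $x'=G(x)$ with $x(0)=\rho_b$. On the $k$th interval,
$$|y'-x'|\le|F(\rho_k,\theta_k)-G(\rho_k)|+|G(\rho_k)-G(x)|\le C\big(e_k+N+\alpha_b+|y-x|\big).$$
Let $J=\int_0^h|y'-x'|$, so that $\sup|y-x|\le J$. Integration gives $J\le C(\Phi+N+\alpha_b)+ChJ$. After decreasing $\bar h$,
$$J\le C(\Phi+N+\alpha_b).$$
Moreover, $|(g\circ y-g\circ x)'|\le C|y'-x'|+C|y-x|$. By (11),
$$|\mathcal E(g\circ y)-\mathcal E(g\circ x)|\le CJ .$$
It remains to show that $|\mathcal E(g\circ x)|\le C\eta$.

For finite $\beta$, let $\mathcal Dg=\nabla g\cdot G$. The product rule gives $[\mathcal Dg]_{\gamma-1}\le C[g]_\gamma$ for $1<\gamma\le\beta$. Hence $(g\circ x)^{(p-1)}=(\mathcal D^{p-1}g)\circ x$ is Hölder of order $\beta-p+1$, with constant $C$. Taylor's theorem and (10) give $|\mathcal E(g\circ x)|\le Ch^\beta$.

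For $\beta=\omega$, Picard iteration in complex time extends $x$ holomorphically to the disc $|\tau|<\tau_*=d_0/(2B)$, with values within $d_0/2$ of $\rho_b$. On this disc $|g\circ x|\le1$. Require $\bar h\le\tau_*/6$. By Cauchy's estimates, the Taylor polynomial of degree $p-1$ has error at most $2\cdot6^{-p}$ on $[0,h]$. Then (10) gives
$$|\mathcal E(g\circ x)|\le2(p+1)6^{-p}\le2\exp(-p).\qquad\square$$

To finish, we bound the other terms in Lemma 4. Since $h\ge K\alpha_t$ and $\alpha_b\le2\alpha_t$, the gaps $\xi_k-\xi_{k-1}=\alpha_{k-1}/h$ are at most $2/K$. They are also nonincreasing, and $\alpha_b\le2h/K\le2/K$. By Cauchy–Schwarz and (9),
$$\sigma^2\le2p^2/K,\qquad\bar\alpha\le\alpha_b\int_0^1|\psi_p|\le2p/K .$$
Each $w_k$ equals its gap times a value of $\psi_p$ in that gap. Monotonicity of the gaps therefore gives
$$v\le\frac CK\Big(\sup|\psi_p|+\int_0^1|\psi_p'|\Big)\le\frac{Cp^4}K .$$
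Finally, the Doob and Azuma–Hoeffding inequalities, applied coordinatewise, give
$$\|N\|_q\le C\alpha_b\sqrt{qK}\le C\sqrt{q/K}.$$
Substituting these bounds into Lemmas 4 and 5 proves (1). ■

### A.3. Proof of Theorem 2 and Corollary 1

Set
$$\varepsilon_0=\min\Big\{\frac1{4\kappa},\ \frac{\bar h}4,\ \frac1{16nC_0}\Big\}.$$
Under either (2) or (3), $K_t\alpha_t\le2\varepsilon_0$ for large $t$. By Assumption 4(2), there is then $t_0$ such that for $t\ge t_0$,
$$K_t\le2\varepsilon_0\Big(\frac1{\alpha_0}+\kappa t\Big)\le t,\qquad\frac1{\alpha_{b_t}}\ge\frac1{\alpha_t}-\kappa K_t\ge\frac1{2\alpha_t}.$$
Consequently $h_t\le4\varepsilon_0\le\min\{\bar h,1/(4nC_0)\}$, and $r_k\le2r_t$ for $b_t\le k\le t$. In particular, Lemma 1(ii) applies.

Under (2), $K_t^{-1/2}\le r_t$ and $h_t^\beta\le Cr_t$. Under (3),
$$p_tK_t^{-1/2}\le Cr_t,\qquad p_t^4/K_t\le C\alpha_t\log^4(1/\alpha_t)\le Cr_t,\qquad\exp(-p_t)\le\alpha_t\le Cr_t.$$
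Summing (1) over agents gives, in both cases,
$$\|e_t\|_q\le C_1\sqrt q\,r_t+\frac14\max_{b_t\le k<t}\|e_k\|_q\qquad(t\ge t_0).\tag{14}$$

Choose $C_2\ge2C_1$ with $C_2r_k\ge n\operatorname{diam}\Theta$ for all $k<t_0$. Then $\|e_k\|_q\le C_2\sqrt q\,r_k$ for $k<t_0$. If this bound holds for all $k<t$, where $t\ge t_0$, then (14) gives
$$\|e_t\|_q\le(C_1+C_2/2)\sqrt q\,r_t\le C_2\sqrt q\,r_t .$$
The moment bound follows by induction. Taking $q=2\log t$ and applying Borel–Cantelli as in A.1 gives the almost sure bound.

For the variant with $\varepsilon_t\downarrow0$, the same argument applies to $\tilde r_t=r_t/\sqrt{\varepsilon_t}$. The lower bound on $\varepsilon_t$ gives $p_t^4/K_t\le C\tilde r_t$, and monotonicity gives $\tilde r_k\le2\tilde r_t$ on the batch.

For Corollary 1, $\zeta<1/2$ implies $K_t\alpha_t\to0$, so Lemma 1(ii) applies for large $t$ with $h_t\le C\alpha_t^{1-2\zeta}$. Separating agent $i$ from the others in (1),
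$$\|e^i_t\|_q\le C\sqrt q\big(\alpha_t^\zeta+\alpha_t^{\beta(1-2\zeta)}+\alpha_t^{1-2\zeta+\gamma}\big)+\frac14\max_{b_t\le k<t}\|e^i_k\|_q .$$
All three exponents are at least $\zeta$, and the same induction completes the proof. ■

### A.4. Proof of Theorem 3

*The family.* Let $S=\{-1,1\}$, $s_0=1$, $A^1=A^2=[0,1]$, $\Theta=[-1,1]$ and $d_0=1$. Agents play $a^i_k=\rho^i_k(s_k)$. The next state has conditional mean $f(a^2_k)$, where $[f]_\beta\le1/2$ on the unit neighborhood of $[0,1]$. Both agents have payoff $s_k$ and loss $(s_{k+1}-\theta)^2$, so their critics estimate the long-run average payoff. The actors are
$$M=0,\qquad F^1=0,\qquad F^2(\rho^2,\theta)(s)=2\kappa\rho^2(s)(1-\rho^2(s)).$$

With $f_\pm=f(\rho^2(\pm1))$, the stationary mean of the state is
$$\theta^*(\rho)=\frac{f_++f_-}{2-f_++f_-},$$
and $L^*(\theta,\rho)=1-2\theta\,\theta^*(\rho)+\theta^2$. The denominator has modulus at least one, also on the complex neighborhood when $\beta=\omega$. Hence $[\theta^*]_\beta\le C$. All transition probabilities are at least $1/4$, and $G$ is a fixed polynomial. So Assumptions 1–5 hold with common constants, and $H_\rho$ is uniformly bounded.

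Start agent 2 at $\rho^2_0(\pm1)=x_0$. Then $\rho^2_k(\pm1)=x_k$, where
$$x_{k+1}=x_k+2\kappa\alpha_kx_k(1-x_k).$$
Let $\mathcal M_\beta$ consist of all these models for which $(x_k)$ stays in $[0,1]$. In each of them, the $s_{k+1}$ are independent with means $f(x_k)$, and $\theta^*(\rho_k)=f(x_k)$.

*The initial profile.* Fix $t$ with $2\kappa\alpha_t\le1$. By the intermediate value theorem, each point of $(0,1/2]$ has a smaller positive preimage under each update map. We can therefore choose $x_0$ so that
$$0<x_0<\dots<x_t=1/2.$$
After period $t$, the path stays in $[0,1]$ because $2\kappa\alpha_k\le1$.

For $k<t$ we have $x_{k+1}\ge(1+\kappa\alpha_k)x_k$. Assumption 4(2) gives $\alpha_{k+1}(1+\kappa\alpha_k)\ge\alpha_k$. Thus $\alpha_kx_k$ is nondecreasing up to period $t$, and
$$\kappa\alpha_tx_k\le x_{k+1}-x_k\le\kappa\alpha_t\qquad(k<t).\tag{15}$$
Distinguishing whether $x_{t-j}\le1/4$, we obtain
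$$x_t-x_{t-j}\ge\tfrac14\min\{1,j\kappa\alpha_t\}\qquad(0\le j\le t).\tag{16}$$

*Part (i).* We use Le Cam's two-point method (Tsybakov (2009), Chapter 2). Compare a function $f$ with the zero function, using the same initial profile. Policies and actions agree in the two models. Bounding each Bernoulli divergence by the $\chi^2$ divergence, the Kullback–Leibler divergence between the laws of the data is at most
$$I=\sum_{k=0}^tf(x_k)^2 .$$
If $I\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator then has error at least $|f(1/2)|/2$ with probability at least $1/4$ in one of the two models. It suffices to find an admissible $f$ with $I\le1/2$ and $f(1/2)\ge cr_t$.

For finite $\beta$, fix a smooth function $\Lambda:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\Lambda(0)=1$. Put
$$d=\alpha_t^{1/(2\beta+1)},\qquad f(x)=c_1d^\beta\Lambda\big((x-\tfrac12)/d\big).$$
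For a small constant $c_1$, we have $[f]_\beta\le1/2$ and $f(1/2)=c_1r_t$. Once $d<1/4$, (16) shows that at most $1+4d/(\kappa\alpha_t)$ terms of $I$ are nonzero. So $I\le c_1^2(1+4/\kappa)$, which is at most $1/2$ for small $c_1$.

For $\beta=\omega$, put
$$p=\big\lfloor\tfrac18\log(1/\alpha_t)\big\rfloor,\qquad f(x)=c_1\sqrt{\alpha_t}\;\frac{x\,\psi_p(2x)}p .$$
Then $f(1/2)=c_1p\sqrt{\alpha_t}/2\ge cr_t$ for large $t$. Laplace's formula
$$\mathcal P_j(z)=\frac1\pi\int_0^\pi\big(z+\sqrt{z^2-1}\cos\tau\big)^j\,d\tau$$
gives $|\mathcal P_j(z)|\le19^j$ for $|z|\le9$. For complex $|x|\le2$, it follows that
$$|f(x)|\le2c_1\sqrt{\alpha_t}\,p\,19^p\le2c_1\sqrt{\alpha_t}\exp(4p)\le2c_1 .$$
So $f$ is admissible when $c_1\le1/4$.

By (9), $\psi_p(2x)^2$ has integral $p^2/2$ and Lipschitz constant at most $8p^6$ on $[0,1/2]$. Using first the lower and then the upper bound in (15),
$$\sum_{k<t}f(x_k)^2\le\frac{c_1^2}{\kappa p^2}\sum_{k<t}(x_{k+1}-x_k)\psi_p(2x_k)^2\le\frac{c_1^2}{\kappa p^2}\Big(\frac{p^2}2+4\kappa\alpha_tp^6\Big).$$
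The remaining term of $I$ is $c_1^2p^2\alpha_t/4$. Since $p^4\alpha_t\to0$, we have $I\le1/2$ for small $c_1$ and large $t$.

*Part (ii).* This is the bias–variance argument for nonnegative weights, also used by Demidovich and Richtárik (2026). Take $f(x)=x/4$. The critic is $\theta_t=\sum_kw_ks_{k+1}$, so
$$\|e^1_t\|_2^2\ge\frac1{16}\Big(\sum_kw_k(x_t-x_k)\Big)^2+\frac12\sum_kw_k^2.\tag{17}$$
Let $j=\lceil\alpha_t^{-2/3}\rceil$. If the last $j$ periods carry at least half of the weight, then $\sum_kw_k^2\ge1/(4j)$. Otherwise, (16) gives
$$\sum_kw_k(x_t-x_k)\ge\tfrac18\min\{1,j\kappa\alpha_t\}.$$
In both cases the right side of (17) is at least $c\alpha_t^{2/3}$.

For equal weights, the second term of (17) is $1/(2K)$. If $K\ge2$, averaging (16) over $0\le j<K$ bounds the first term below by $c\min\{1,K\alpha_t\}^2$. If $K=1$, the second term alone suffices. ■

### A.5. Proof of Lemma 2 and Corollary 2

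*Part (i).* The played and auxiliary actions can be generated from two independent $N(\rho_t,\varsigma^2I)$ vectors in $\mathbb R^D$. Let $\pi_\rho$ be the $N(\rho,\varsigma^2I)$ density. For any bounded measurable $f$,
$$\mathbb E[f(Z^i_t)\mid\mathcal F_t]=\iint\tilde f(s_t,y,y')\,\pi_{\rho_t}(y)\pi_{\rho_t}(y')\,dy\,dy',$$
where $|\tilde f|\le\sup|f|$ and $\tilde f$ does not depend on $\rho_t$.

The density $\pi_\rho(y)$ is entire in $\rho$, is locally dominated by an integrable function, and satisfies $\int|\pi_\rho|=\exp(|\operatorname{Im}\rho|^2/(2\varsigma^2))$. The double integral is therefore entire in $\rho$, with modulus at most
$$\sup|f|\,\exp(|\operatorname{Im}\rho|^2/\varsigma^2).$$
Applying this to indicators of the next state and to $\ell(\cdot,\theta)$ gives Assumptions 1 and 2.

The determinant of $I-P_\rho+\mathbf 1\nu$ does not vanish on the compact set $\Gamma$. Hence $\mu_\rho=\nu H_\rho$ is holomorphic and bounded on a complex neighborhood of $\Gamma$. Taking $f=\ell(\cdot,\theta)-\ell(\cdot,\theta')$, for which $\sup|f|\le C|\theta-\theta'|$, gives Assumption 5(1).

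*Part (ii).* By the same integral representation, $L^*$ is jointly holomorphic near $\theta^*(\Gamma)\times\Gamma$. The map $\theta^*$ is continuous and solves $\nabla_\theta L^*=0$. The holomorphic implicit function theorem extends it to a complex ball around each point of $\Gamma$.

If two such balls overlap, their intersection contains a real open subset of the box $\Gamma$. The extensions therefore agree by the identity theorem. By compactness, $\theta^*$ and then $G$ extend boundedly to a complex neighborhood of $\Gamma$. This gives Assumption 5(2), after decreasing $d_0$.

By compactness again, the Hessian is uniformly positive definite within a fixed distance of $\theta^*(\rho)$. Taylor's theorem gives quadratic growth within that distance. Beyond it, the excess loss is bounded away from zero, as in A.1, and $\Theta$ is bounded. This proves Assumption 4(1).

*Corollary 2.* The loss (4) is a quadratic polynomial in $\theta$ with bounded coefficients, and $\nabla_\theta^2L^*\succeq2\lambda I$. Its population minimizer over $\mathbb R^m$ is unique and satisfies
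$$\lambda|\theta^*(\rho)|^2\le L^*(0,\rho)\le\sup|u^i|^2,$$
so it is interior to $\Theta$. The actor (5) is real analytic, and hence bounded and Lipschitz on the compact convex set $(A^i)^S\times\Theta$. Each update is a convex combination of points of $A^i$, so policies stay in $\Gamma$. Lemma 2 and Theorem 2 now apply. ■
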